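# The Discount Factor Sets the Minimax Exponent of Planning with Sobolev-Smooth Value Iterates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that the iterates of exact value iteration stay in a Sobolev ball and that concentrability is bounded. We ask whether a good policy can then be learned from i.i.d. transitions as fast as a Sobolev function can be learned by regression. In general it cannot, by any algorithm, and we determine the minimax rate up to logarithmic factors. It is the rate of regression under $L^p$ loss, where $p$ solves an explicit equation in the discount factor and the concentrability coefficient. The rate is the same if only the optimal action-value function is smooth. Under a mild strengthening of concentrability, which the hard instances satisfy, a tree-regularized fitted Q-iteration attains it in nearly linear time.**

## I. INTRODUCTION

Penalized least squares estimates a function of $d$ variables with $\kappa$ square-integrable derivatives at the rate $N^{-\kappa/(2\kappa+d)}$. Farahmand, Ghavamzadeh, Szepesvári and Mannor [1] placed this estimator inside fitted Q-iteration and stated the same rate for the resulting policy. Their Corollary 3 has an unusual feature: it measures difficulty by $\max_k\|T^kQ_0\|_{\mathcal H}$, the roughness of *exact* value iteration. Their regression bound, however, involves the backups $TQ_k$ of the *computed* iterates. This raises the question of what rate the smoothness of the exact iterates actually allows.

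Later positive results assume more. Some control the backup of every candidate function [2], [3]. Others assume bounded transition densities [4], [5], smooth transition densities [6], or a learnable occupancy ratio [7]. The nonparametric lower bounds in [5], [6] equal the regression rate. On the negative side, Foster et al. [8] showed that realizability and concentrability do not suffice for learning with specially constructed function classes. Jia et al. [9] traced the difficulty to the concentrability of an aggregated model. These results do not determine a rate over a smoothness class.

In this work we find that rate. Let $(1-\gamma)U$ bound the usual all-policy concentrability coefficient, and for $p>1$ put

$$F(p)=\gamma^{p-1}(U-1)\max_{0\le\theta\le1}\theta\Big(1-\theta+\theta U^{-\frac1{p-1}}\Big)^{p-1}. \tag{1}$$

We prove that the minimax policy loss is $N^{-\alpha}$ up to logarithmic factors, where

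$$\alpha=\frac12-\frac d{2\kappa}\Big(\frac12-\frac1{\bar p}\Big),\qquad \bar p=\min\Big\{p\ge 2+\frac{4\kappa}d:\ F(p)\le1\Big\}. \tag{2}$$

This is the exponent of Sobolev regression under $L^{\bar p}$ loss [10]. It equals $\kappa/(2\kappa+d)$ if and only if $F(2+4\kappa/d)\le1$. Otherwise it is smaller, and $\bar p$ solves

$$\gamma^{p-1}(1-1/p)^{p-1}(U-1)=p\big(1-U^{-1/(p-1)}\big).$$

The discount factor and the concentrability coefficient, which enter the bound of [1] as multiplicative constants, therefore belong in the exponent.

The effect is large at ordinary parameter values. The experiment in [1] has $\gamma=0.95$, $d=3$ and eight uniformly sampled actions, which forces $U\ge153$. For these parameters, $\kappa=2$ and any $U>153$, we get $\bar p>48$ and $\alpha<9/64$. This is less than half of the regression exponent $2/7$.

Several ingredients come from earlier work. Hiding the reachable states at a scale the sample cannot resolve is the device of [8], [9]. Occupancy-weighted contraction appears in [7], [11], and the weighted inequality for averages is Muckenhoupt's [12]. Our fitting step uses Lepski's local rule [13] and is nearly an averager in Gordon's sense [14]. The new steps are a sharp $L^p$ bound for error propagation through arbitrary partitions, an estimator of arbitrary order that obeys it, and smooth MDPs that attain it.

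## II. BACKGROUND AND NOTATION

The state space is $\mathcal X=[0,1]^d$ and the action set is $\mathcal A=\{1,\dots,M\}$, with $M\ge2$. Rewards lie in $[-1,1]$ and have mean $r$. The transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and $V_{\max}=1/(1-\gamma)$. Policies are stationary and may be randomized. The value functions $V^\pi,V^*,Q^*$ are as usual, and

$$(TQ)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a),$$

$$(P^\pi Q)(x,a)=\int\sum_{a'}\pi(a'|y)Q(y,a')\,P(dy|x,a).$$

The data are $N$ independent transitions $(X_i,A_i,R_i,X_i')$, with $(X_i,A_i)$ drawn from the uniform distribution $\nu$. Norms $\|\cdot\|_p$ refer to $\nu$, or to Lebesgue measure for functions on $\mathcal X$.

Fix an integer $\kappa>d/2$. We write $\|Q\|_{\mathcal H}=\max_a\|Q(\cdot,a)\|_{H^\kappa}$ and $|f|_{\kappa,I}^2=\sum_{|\beta|=\kappa}\int_I|\partial^\beta f|^2$.

Let $U_{\rm occ}$, $U_{\rm seq}$ and $C_m$ be the smallest numbers such that, for all policies $\pi,\pi_1,\pi_2,\dots$,

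$$\sum_{m\ge0}\gamma^m\nu(P^\pi)^m\le U_{\rm occ}\,\nu,\qquad \sum_{m\ge0}\gamma^m\nu P^{\pi_m}\cdots P^{\pi_1}\le U_{\rm seq}\,\nu,\qquad \nu P^{\pi_m}\cdots P^{\pi_1}\le C_m\nu.$$

Thus $(1-\gamma)U_{\rm occ}$ is the all-policy occupancy coefficient, and the $C_m$ are the $m$-step coefficients used in analyses such as [2]. We have

$$U_0:=1+\frac{M\gamma}{1-\gamma}\le U_{\rm occ}\le U_{\rm seq}\le\sum_m\gamma^mC_m.$$

The first inequality follows by always playing action 1. Fix $U>U_0$ and $B>0$.

**Assumption A1** $U_{\rm occ}\le U$ and $\|Q^*\|_{\mathcal H}\le B$.

**Assumption A2** In addition to A1:

- $U_{\rm seq}\le U$ and $\sup_mC_m\le U/\gamma$;
- $\sup_k\|T^k0\|_{\mathcal H}\le B$;
- $TQ$ is infinitely differentiable in $x$ for every bounded measurable $Q$.

We prove the upper bound under A1 and the lower bound under A2. Hence the rate is the same for every class in between.

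Throughout, $\ell=\log N$. The letter $c$ denotes positive constants that depend only on $d,\kappa,M,\gamma,U,B$, and $N$ exceeds such a constant.

By the power mean inequality, $\gamma^{-p}F(p)$ is nonincreasing. So $F$, which is continuous, decreases strictly to zero, and $\bar p$ is well defined.

## III. ALGORITHM

Split the data into $K=\lceil\ell^3\rceil$ blocks of size $n=\lfloor N/K\rfloor$. Set

$$s=\lceil2\log_2\ell\rceil,\qquad \lambda=\ell^{2d+4}n^{-1/2},\qquad t_j=\lambda2^{jd/2},$$

and let $J$ be the largest integer with $2^{(J+s)d}\le n$.

A cube of level $j$ is a dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto functions that are constant on these cubes. Let $E_j$ be the projection onto functions that are polynomials of degree less than $\kappa$ on them. Our smoother is

$$S_j=\Pi_{j+s}+(\mathrm{Id}-\Pi_{j+s})E_j.$$

It acts separately on each level-$j$ cube, and it reproduces polynomials of degree less than $\kappa$ there. On such a cube the gradient of $E_jg$ is at most $c2^j\Pi_j|g|$. Therefore

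$$|S_jg|\le\Pi_{j+s}|g|+c2^{-s}\Pi_j|g|. \tag{3}$$

Given $Q$ with $\|Q\|_\infty\le V_{\max}$ and a block of data, we define $\mathrm{Fit}(Q)(\cdot,a)$ for each action $a$ in three steps.

1. On every cube of level at most $J+s$, fix an orthonormal basis of the polynomials of degree less than $\kappa$ that contains the normalized indicator. For each basis function $\phi$, compute
$$\hat y(\phi)=\frac Mn\sum_i\mathbb I_{\{A_i=a\}}\phi(X_i)\Big[R_i+\gamma\max_{a'}Q(X_i',a')\Big].$$
These coefficients give estimates $\hat\Pi_j$ and $\hat E_j$ of $\Pi_jy$ and $E_jy$, where $y=(TQ)(\cdot,a)$. Put $\hat S_j=\hat\Pi_{j+s}+(\mathrm{Id}-\Pi_{j+s})\hat E_j$.

2. Call a cube $I$ of level $j\le J$ *quiet* if $\sup_I|\hat S_i-\hat S_j|\le t_i$ for all $j<i\le J$. Every cube of level $J$ is quiet, so the maximal quiet cubes partition $\mathcal X$.

3. On each maximal quiet cube, output $\hat S_j$ clipped to $[-V_{\max},V_{\max}]$, where $j$ is the level of the cube.

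The regularizer is thus the size of the tree: we use the smallest dyadic partition consistent with the data.

The iteration is $Q_0=0$ and $Q_{k+1}=\mathrm{Fit}(Q_k)$, with a fresh block at each step. It uses neither $U$ nor $B$. Each sample affects $O(\ell)$ coefficients, and step 2 consists of $O(n\ell^2)$ tests of a fixed-degree polynomial on a cube. The total cost is $\tilde O(N)$ arithmetic operations.

## IV. ERROR PROPAGATION

An *averaging operator* is the conditional expectation under $\nu$ with respect to a finite partition of $\mathcal X\times\mathcal A$. The next section shows that, to first order, one iteration applies $\gamma\Pi P^\pi$ to the error, where the averaging operator $\Pi$ depends on the data. Concentrability controls products of the $P^\pi$ alone. The following theorem gives the cost of inserting averages between them.

*Theorem 1 ($L^p$ propagation):* Let $W_k=\gamma\Pi^{(k)}P^{\pi_k}$, where the $\Pi^{(k)}$ are averaging operators. Suppose that $U_{\rm seq}\le U$, or that $U_{\rm occ}\le U$ and all the $\pi_k$ are equal. Then for $p>1$, $m\ge1$ and bounded $h\ge0$,

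$$\|W_1\cdots W_mh\|_p^p\le U\,F(p)^{m-1}\|h\|_p^p.$$

*Proof:* Let $1\le u\le U$ and $g\ge0$, and write $\langle\cdot\rangle$ for the mean over one cell of a partition. Define $\theta\in[0,1]$ by $\langle u-1\rangle=\theta(U-1)$. Hölder's inequality and the convexity of $u\mapsto u^{-1/(p-1)}$ give

$$\langle g\rangle^p\le\langle g^pu\rangle\big\langle u^{-\frac1{p-1}}\big\rangle^{p-1}\le\langle g^pu\rangle\Big(1-\theta+\theta U^{-\frac1{p-1}}\Big)^{p-1}.$$

Multiplying by $\langle u-1\rangle$ and summing over cells, we obtain for every averaging operator $\Pi$

$$\int(\Pi g)^p(u-1)\,d\nu\le\gamma^{1-p}F(p)\int g^pu\,d\nu. \tag{4}$$

Define weights by $u_0=1$ and $u_k\nu=\nu+\gamma(u_{k-1}\nu)P^{\pi_k}$. Unrolling this recursion shows that $1\le u_k\le U$ under either hypothesis.

Put $h_m=h$, $h_{k-1}=W_kh_k$ and $H_k=\int h_k^p(u_k-1)\,d\nu$. By Jensen's inequality,

$$\int(\gamma P^{\pi_k}h_k)^pu_{k-1}\,d\nu\le\gamma^{p-1}H_k. \tag{5}$$

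Together, (4) and (5) give $H_{k-1}\le F(p)H_k$. Averaging does not increase $\|\cdot\|_p$, so (5) with $k=1$ gives $\|h_0\|_p^p\le H_1$. Finally, $H_m\le U\|h\|_p^p$. ∎

## V. $L^p$-BOUND FOR TREE-REGULARIZED REGRESSION

In this section $p=\bar p+1/\ell$ and $\rho=\gamma^{1/(p\ell)}$. Then $F(p)\le\rho^p$ and $1-\rho\ge1/(c\ell)$. In the setting of Theorem 1,

$$\|W_1\cdots W_mh\|_p\le c\rho^m\|h\|_p. \tag{6}$$

Let $\mathcal F=\{Q:\|Q\|_{\mathcal H}\le B,\ \|Q\|_\infty\le V_{\max}\}$.

*Lemma 2:* Let $\mathcal G$ be a fixed finite subset of $\mathcal F$, or a single function bounded by $V_{\max}$. With probability at least $1-cN^{-2}$, for all $Q\in\mathcal G$, all actions and all $j\le J$,

$$\|\hat S_j-S_jy\|_\infty\le\tau t_j,\qquad\text{where }\tau=c\ell^{-d-3}. \tag{7}$$

*Proof:* Fix $a$ and $\phi$, and let $\Xi=\max_{Q\in\mathcal G}|\hat y(\phi)-\int\phi y|$. Here $\hat y(\phi)$ is an average of $n$ i.i.d. terms with mean $\int\phi y$. Each is bounded by $c|\phi(X_i)|\le c\sqrt n$ and has second moment at most $c$.

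The class $\mathcal F$ has sup-norm entropy at most $c\epsilon^{-d/\kappa}$ [15]. Since $\|\phi\|_2=1$, the same bound holds for the $L^2$ bracketing entropy of the terms. The expected supremum of an empirical process is at most $cn^{-1/2}$ times the integral of the square root of this entropy [16, Thm. 2.14.2]. As $d/\kappa<2$, we get $\mathbb E\,\Xi\le cn^{-1/2}$. For a single function this bound is immediate.

For terms bounded by $b$ with variance at most $v$, Talagrand's inequality [17] gives $\Xi\le2\mathbb E\,\Xi+c\sqrt{vt/n}+cbt/n$ with probability at least $1-e^{-t}$. Take $t=3\ell$ and a union bound over the at most $cn$ pairs $(a,\phi)$. Every coefficient error is then at most $c\ell n^{-1/2}$. Hence $\|\hat S_j-S_jy\|_\infty\le c2^{(j+s)d/2}\ell n^{-1/2}$, which is (7). ∎

The regression target $TQ$ need not be smooth. We treat it as the smooth function $Q^*$ plus an arbitrary perturbation.

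*Theorem 3:* Assume A1, and let (7) hold for $Q$. There are an averaging operator $\Pi$, a policy $\pi$ and a function $\xi\ge0$ such that

$$|\mathrm{Fit}(Q)-Q^*|\le\gamma\Pi P^\pi|Q-Q^*|+\xi,\qquad \|\xi\|_p\le c\ell^{-2}\|Q-Q^*\|_p+\ell^cN^{-\alpha}.$$

*Proof:* Let $\pi(x)$ maximize $|Q-Q^*|(x,\cdot)$. Then $|TQ-Q^*|\le\gamma P^\pi|Q-Q^*|$, and A1 gives $\|TQ-Q^*\|_p\le c\|Q-Q^*\|_p$. Fix an action $a$ and write $y=f+g$ with $f=Q^*(\cdot,a)$.

*Pointwise bound.* On a cube $I$ of level $j$, the function $f$ is uniformly within $c2^{-j(\kappa-d/2)}|f|_{\kappa,I}$ of a polynomial of degree less than $\kappa$ (Bramble–Hilbert, [18, Ch. 4]). By (3) and polynomial reproduction, there is a constant $c_1$ such that

$$\sup_I|S_if-f|\le c_12^{-j(\kappa-d/2)}|f|_{\kappa,I}\qquad\text{for all }i\ge j.$$

Call $I$ *flat* if the right side is at most $t_j/8$, that is, if $8c_1|f|_{\kappa,I}\le\lambda2^{j\kappa}$. Subcubes of flat cubes are flat. All cubes of level $J$ are flat because $\kappa>d/2$.

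Let $j^\circ(x)$ be the first level at which the cube containing $x$ is flat, and $\hat\jmath(x)$ the first level at which it is quiet. Put $\bar\jmath=\max(j^\circ,\hat\jmath)$. Each set $\{\bar\jmath=j\}$ is a union of level-$j$ cubes. Hence $\Pi_{\bar\jmath}$ and $\Pi_{\bar\jmath+s}$, with the level evaluated pointwise, are averages over partitions.

Quietness gives $|\hat S_{\hat\jmath}-\hat S_{\bar\jmath}|\le t_{j^\circ}$. Using (3), (7) and $\tau\le1/8$, we get

$$|\hat S_{\hat\jmath}-f|\le\Pi_{\bar\jmath+s}|g|+\Big[c2^{-s}\Pi_{\bar\jmath}|g|+2t_{j^\circ}+\tau t_{\bar\jmath}\,\mathbb I_{\{\bar\jmath>j^\circ\}}\Big].$$

Clipping does not increase the left side. Take $\Pi=\Pi_{\bar\jmath+s}$ on $\mathcal X\times\{a\}$, and let $\xi$ be the bracket. Its first term has $L^p$ norm at most $c\ell^{-2}\|g\|_p$.

*Second term.* The quantity $|f|_{\kappa,I}^2$ is additive over disjoint cubes. So at most $c\lambda^{-2}2^{-2j\kappa}$ cubes of level $j$ are not flat, and there are none unless $2^{j\kappa}\le c/\lambda$. Since $p\ge2+4\kappa/d$,

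$$\|t_{j^\circ}\|_p^p\le\lambda^p+c\sum_{j:\,2^{j\kappa}\le c/\lambda}\lambda^{p-2}2^{j(dp/2-d-2\kappa)}\le c\ell\,\lambda^{p-\frac d\kappa(\frac p2-1)}.$$

As $p-\bar p=1/\log N$, this gives $\|t_{j^\circ}\|_p\le\ell^cN^{-\alpha}$.

*Third term.* The set where $\bar\jmath=j+1>j^\circ$ is covered by level-$j$ cubes that are flat but not quiet. Let $I$ be one of them. For some $i>j$ and $x\in I$ we have $|\hat S_i-\hat S_j|(x)>t_i$. Noise contributes at most $t_i/4$ to this difference, and so does $f$. Thus

$$|S_ig(x)|+|S_jg(x)|>t_i/2.$$

By (3), the mean of $|g|$ over some subcube of $I$ of volume at least $2^{-(i+s)d}$ is at least $t_i/c$. Jensen's inequality gives $2^{-id}t_i^p\le c2^{sd}\int_I|g|^p$. The left side increases with $i$ because $p>2$. Therefore

$$|I|\,t_{j+1}^p\le c2^{sd}\int_I|g|^p.$$

Summing over cubes and levels, the third term has norm at most $c\tau(J2^{sd})^{1/p}\|g\|_p\le c\ell^{-2}\|g\|_p$. ∎

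*Corollary 4 (upper bound):* Assume A1, and define $\hat Q$ in either of the following ways.

(a) If $U_{\rm seq}\le U$, let $\hat Q=Q_K$.

(b) In general, let $\hat Q$ minimize $\|Q-\mathrm{Fit}(Q)\|_p$, computed from one block, over a fixed finite sup-norm $1/N$-net $\mathcal G\subset\mathcal F$.

If $\hat\pi$ is greedy with respect to $\hat Q$, then $\mathbb E\|V^*-V^{\hat\pi}\|_2\le\ell^cN^{-\alpha}$.

*Proof:* (a) Apply Lemma 2 to each block, conditionally on the earlier ones. With probability at least $1-1/N$, Theorem 3 applies at every step. Put $x_k=\|Q_k-Q^*\|_p$. The operators are positive, so we may unroll the pointwise inequalities and use (6):

$$x_k\le\bar x_k:=c\rho^kx_0+c\sum_{i<k}\rho^{k-1-i}\big(\ell^{-2}x_i+\ell^cN^{-\alpha}\big).$$

It follows that $\bar x_{k+1}\le(\rho+c\ell^{-2})\bar x_k+\ell^cN^{-\alpha}$. Since $1-\rho\ge1/(c\ell)$ and $K\ge\ell^3$, we get $x_K\le\ell^cN^{-\alpha}$.

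(b) Work on the event of Lemma 2. Theorem 3, applied to the net point nearest $Q^*$, shows that the minimum is at most $\ell^cN^{-\alpha}$. Applied to $\hat Q$, it then shows that $e=|\hat Q-Q^*|$ satisfies

$$e\le We+\xi',\qquad \|\xi'\|_p\le c\ell^{-2}\|e\|_p+\ell^cN^{-\alpha},$$

for a single operator $W=\gamma\Pi P^\pi$. Iterating and using (6) gives $\|e\|_p\le c\ell\|\xi'\|_p$. Hence $\|e\|_p\le\ell^cN^{-\alpha}$.

In both cases, put $\Delta(x)=V^*(x)-Q^*(x,\hat\pi(x))$, which is at most $2\max_a|\hat Q-Q^*|(x,a)$. The loss $V^*-V^{\hat\pi}$ is the expected discounted sum of $\Delta$ under $\hat\pi$. For uniform $X$, the law of $(X,\hat\pi(X))$ is at most $M\nu$. Jensen's inequality and A1 give

$$\|V^*-V^{\hat\pi}\|_2^2\le V_{\max}MU\|\Delta\|_2^2\le c\|\hat Q-Q^*\|_p^2.$$

The exceptional event adds at most $c/N$ to the expected loss. ∎

## VI. A HARD PLANNING PROBLEM

*Theorem 5 (lower bound):* For every algorithm that maps the data to a policy $\hat\pi$, there is an MDP satisfying A2 on which $\mathbb E\|V^*-V^{\hat\pi}\|_1\ge\ell^{-c}N^{-\alpha}$.

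All rewards below take the values $\pm1$ and are conditionally independent of the next state. For means $r,r'\in[-\frac12,\frac12]$, their Kullback–Leibler divergence is at most $2(r-r')^2$.

The case $\bar p=2+4\kappa/d$ is standard. Make all next states uniform, so that $U_{\rm seq}=U_0$ and $C_m\le M$. Tile $\mathcal X$ by cubes of side $h\asymp N^{-1/(2\kappa+d)}$. On each cube let $r(\cdot,1)$ be a smooth bump of height $\pm\epsilon h^\kappa$, and give the other actions mean zero. For $k\ge1$, the iterate $T^k0$ is $r$ plus a constant of size at most $\epsilon V_{\max}$, so A2 holds for small $\epsilon$. Changing one sign changes the law of the data by at most $c\epsilon^2$ in divergence. Assouad's lemma [19] gives expected loss at least $h^\kappa/c$.

From now on $p=\bar p>2+4\kappa/d$, so $F(p)=1$. We build an MDP whose transitions land in a hidden set. The data reveal only the averaged kernel, which funnels probability into one small cube as fast as Theorem 1 permits.

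### A. A random walk

Let $\theta$ attain the maximum in (1). The choices $\theta=0$ and $\theta=1$ would give $F(p)<1$, so $0<\theta<1$. Put $\theta_0=1-\theta$ and $\theta_1=\theta$. For $\omega\in\{0,1\}$ define

$$z_\omega=\Big(\frac{U^\omega}{\theta(U-1)}\Big)^{1/(p-1)},\qquad \mu_\omega=\frac{\gamma\theta_\omega}{z_\omega}.$$

Then $z_1>1$, $\mu_0+\mu_1=F(p)^{1/(p-1)}=1$, and

$$\sum_\omega\mu_\omega z_\omega=\gamma,\qquad \gamma\theta_\omega U^\omega z_\omega^{-p}=\theta(U-1)\mu_\omega. \tag{8}$$

A *node* is a pair $v=(v_0,v_1)$ of nonnegative integers, and its depth is $|v|=v_0+v_1$. Its child $v^\omega$ is obtained by adding one to $v_\omega$. The root is $o=(0,0)$, and $Z_v=z_0^{v_0}z_1^{v_1}$. Consider the walk from $o$ that takes step $\omega$ with probability $\mu_\omega$.

By (8) and Jensen's inequality, $\Lambda=-\sum_\omega\mu_\omega\log z_\omega$ is positive. Set

$$L=\Big\lceil\frac{d\,\ell}{2\kappa p\Lambda}\Big\rceil,\qquad \eta=\frac1L,\qquad \Gamma=4(L+1).$$

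Let $v^*$ be a most likely position of the walk at time $L$, and write $Z_*=Z_{v^*}$. A binomial mode is within one of the mean, so $Z_*^p\asymp N^{-d/(2\kappa)}$. Let

$$\mathcal V=\{v^*\}\cup\{v:\ |v|<L,\ Z_*/\Gamma\le Z_v\le\Gamma\}.$$

By (8), the running product of the factors $z_\omega$ is a positive supermartingale, so it exceeds $\Gamma$ with probability at most $1/\Gamma$. The same holds when the $L$ steps are read backwards. The walk therefore stays in $\mathcal V$ and ends at $v^*$ with probability at least

$$\frac1{L+1}-\frac2\Gamma=\frac1{2(L+1)}.$$

Define $h_{v^*}=1$ and $h_v=0$ for $v\notin\mathcal V$. For the remaining nodes let

$$h_v=(1-2\eta)\sum_\omega\theta_\omega h_{v^\omega}. \tag{9}$$

Then $0\le h_v\le1$. Along any path from $o$ to $v^*$ we have $\prod\gamma\theta_\omega=Z_*\prod\mu_\omega$. Summing over the paths in $\mathcal V$ gives

$$\gamma^Lh_o\ge\frac{(1-2\eta)^LZ_*}{2(L+1)}\ge\ell^{-c}N^{-d/(2\kappa p)}. \tag{10}$$

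### B. The MDP

For each $v\in\mathcal V$ take a *node cube* $I_v$ of volume $q_v=L^{-3d-3}(Z_v/\Gamma)^p$. Take also *delay cubes* $D_1,\dots,D_L$ of side $L^{-2}$. The sides sum to $O(1/L)$, so the cubes fit disjointly in the interior of $\mathcal X$. Their complement $O$ has volume $1-o(1)$. Moreover,

$$q_o\ge\ell^{-c},\qquad \min_vq_v\ge\ell^{-c}N^{-\frac d{2\kappa}},\qquad q_{v^*}\le cN^{-\frac d{2\kappa}},\qquad \sum_vq_v\le\frac{4|D_1|}{L^2}. \tag{11}$$

For each of these cubes $I$, let $I'$ be the concentric cube of volume $(1-\eta)|I|$. Choose a smooth $\psi_I:\mathcal X\to[0,1]$ that is supported in $I$, equals one on $I'$, and satisfies

$$\|\psi_I\|_{H^\kappa}\le c\eta^{-\kappa}|I|^{1/2-\kappa/d}. \tag{12}$$

*The hidden set.* Partition $\mathcal X$ into boxes of diameter at most $\delta$, so that every $I$ and $I'$ is a union of boxes. We will take $\delta$ small with $N$ fixed. In each box, take a slab covering a fraction $\theta$ of the first coordinate, and shift it cyclically by an independent uniform amount. Let $G$ be the union of the slabs. It fills exactly a fraction $\theta$ of each box, and it contains any given point with probability $\theta$.

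Let $\chi_1$ be the convolution of $\mathbb I_G$ with a smooth probability density supported in a ball of radius at most $\delta$, and let $\chi_0=1-\chi_1$. Choose the radius so small that $\|\chi_1-\mathbb I_G\|_1\le\eta^2\min_vq_v$ for all shifts. Then $\mathbb E\chi_\omega=\theta_\omega$ on the cubes, and

$$\int_{I_v}\chi_\omega\le(\theta_\omega+\eta^2)q_v,\qquad \int_{I_v\cap G}\chi_\omega\le(\omega\theta+\eta^2)q_v. \tag{13}$$

*Transitions.* Fix a sign $\sigma\in\{-1,1\}$. For $x\in I_v$ with $|v|<L$, let $b_\omega(x)=(1-2\eta)\chi_\omega(x)\,\mathbb I_{\{v^\omega\in\mathcal V\}}$ and

$$\beta=\tfrac12\Big[1-b_0-b_1+\sigma\eta\big(h_v-b_0h_{v^0}-b_1h_{v^1}\big)\Big].$$

Since $1-b_0-b_1\ge2\eta$, we have $0\le\beta\le1-b_0-b_1$. By construction,

$$\sum_\omega b_\omega(1+\sigma\eta h_{v^\omega})+2\beta=1+\sigma\eta h_v. \tag{14}$$

Action 1 moves

- from such an $x$ to a uniform point of $G\cap I'_{v^\omega}$, with probability $\psi_{I_v}(x)b_\omega(x)$;
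- from such an $x$ to a uniform point of $D'_{|v|+1}$, with probability $\psi_{I_v}(x)\beta(x)$;
- from $x\in D_t$, $t<L$, to a uniform point of $D'_{t+1}$, with probability $\psi_{D_t}(x)$.

All remaining probability, for every state and action, goes to a uniform point of $O$.

*Rewards.* Let $\zeta=\ell^{-c_2}N^{-1/2+d/(4\kappa)}$, with $c_2>0$ to be chosen. The nonzero mean rewards are

$$r(\cdot,1)=\zeta(1+\sigma\eta)\psi_{I_{v^*}}+2\zeta\psi_{D_L},\qquad r(\cdot,2)=\zeta\gamma^L\psi_{I_o}.$$

### C. Verification of A2

*Smoothness.* Each $P(\cdot|x,a)$ is a mixture of finitely many fixed distributions, with weights smooth in $x$. So $TQ$ is smooth for every bounded $Q$.

Induction on $k$, using (14), gives for $k\ge1$

$$(T^k0)(\cdot,1)=\zeta\sum_{v\in\mathcal V:\,|v|>L-k}\gamma^{L-|v|}(1+\sigma\eta h_v)\psi_{I_v}+2\zeta\sum_{t>L-k}\gamma^{L-t}\psi_{D_t}, \tag{15}$$

and $(T^k0)(\cdot,a)=r(\cdot,a)$ for $a\ne1$. The induction uses that all these values are nonnegative, that they vanish on $O$, and that no transition enters $I_o$.

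In particular the iterates do not depend on $G$, and $Q^*=T^{L+1}0$. By (11) and (12), their norms are at most $\zeta\ell^cN^{1/2-d/(4\kappa)}$, with $c$ independent of $c_2$. This is at most $B$ when $c_2$ is large.

*Concentrability.* On $O\times\mathcal A$, every $m$-step distribution with $m\ge1$ has density at most $M/|O|$ relative to $\nu$. The discounted sum of the densities there is at most $U_0+o(1)<U$.

A trajectory that is in a cube at time $m$ has played action 1 at all earlier times. So on the cubes the $m$-step density is at most $w_m(x)$ for all policies and actions, where

$$w_0=1,\qquad w_{m+1}(y)\,dy=\int w_m(x)P(dy|x,1)\,dx,$$

and the integral is over the cubes. Put $u=\sum_m\gamma^mw_m$.

We claim that $u\le1+(U-1)\mathbb I_G$ on every node cube, and argue by induction on depth. On $I_o$ we have $u=1$. On any other $I_v$ we have $u=1$ outside $G\cap I_v'$, a set of volume $\theta(1-\eta)q_v$. The parent that reaches $v$ by step $\omega$, if it is in $\mathcal V$, has volume $q_vz_\omega^{-p}$. By (13) and the induction hypothesis, the integral of $\chi_\omega u$ over that parent is at most $(1+\eta)\theta_\omega U^\omega q_vz_\omega^{-p}$. Hence, on $G\cap I_v'$,

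$$u-1\le\frac{(1-2\eta)(1+\eta)}{1-\eta}\sum_\omega\frac{\gamma\theta_\omega U^\omega}{\theta z_\omega^p}\le U-1,$$

where the last step is (8). This proves the claim.

On the delay cubes, induction on $t$ and (11) give

$$u\le1+\gamma U\,\frac{1+4L^{-2}}{1-\eta}\le U,$$

because $U>1/(1-\gamma)$. Therefore $U_{\rm seq}\le U$.

It remains to bound $C_m$. Let $\bar w_m$ be the supremum of $w_m$ over the node cubes, so that $\bar w_1\le U/\gamma$. For $m\ge1$, $w_m$ vanishes on these cubes outside $G$. By (13) and $z_1>1$,

$$\bar w_{m+1}\le\bar w_m\,\frac{(\theta+\eta^2)z_1^{-p}+\eta^2z_0^{-p}}{\theta}\le\bar w_m.$$

Each step along the delay cubes adds at most $cL^{-2}$ to the density and divides it by $1-\eta$. So $w_m\le(1+c/L)(1-\eta)^{-L}\le3$ there. Since $U/\gamma>M+1\ge3$, we conclude that $\sup_mC_m\le U/\gamma$.

### D. The sign cannot be identified

The transition density from $x$ to $y$ is affine in $\chi_1(x)$ and affine in $\mathbb I_G(y)$. Let $\bar P$ be the kernel obtained by replacing both by $\theta$. By (9), this replacement makes the coefficient of $\sigma$ in $\beta$ vanish. Thus $\bar P$ depends on neither $\sigma$ nor $\delta$.

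Let $\mathbb P_\sigma$ be the law of the data averaged over $G$. Let $\bar{\mathbb P}_\sigma$ be their law under $\bar P$ with the same rewards.

When the $2N$ observed states are pairwise more than $4\delta$ apart, the variables $\chi_1(X_i)$ and $\mathbb I_G(X_i')$ depend on disjoint sets of boxes. The average of the likelihood over $G$ then factorizes, so the densities of $\mathbb P_\sigma$ and $\bar{\mathbb P}_\sigma$ agree on this event. Its $\bar{\mathbb P}_\sigma$-probability tends to one as $\delta\to0$. Choose $\delta$ so that the two laws are within $1/8$ in total variation, for both signs.

The laws $\bar{\mathbb P}_+$ and $\bar{\mathbb P}_-$ differ only through the rewards on $I_{v^*}$. Their divergence is at most $cNq_{v^*}\zeta^2=o(1)$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $1/2$ in total variation.

By (15) and (10), on $I_o'$ we have

$$Q^*(x,1)-Q^*(x,2)=\sigma\varepsilon,\qquad \varepsilon=\zeta\eta\gamma^Lh_o\ge\ell^{-c}N^{-\alpha},$$

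and the other actions have value zero. The loss at $x\in I_o'$ is therefore at least $\varepsilon(1-\hat\pi(1|x))$ if $\sigma=1$, and at least $\varepsilon\hat\pi(1|x)$ if $\sigma=-1$. Averaged over $G$, the expected $L^1$ losses for the two signs sum to at least $\varepsilon|I_o'|/2$. Since $|I_o'|\ge\ell^{-c}$, some pair $(\sigma,G)$ has the loss claimed in Theorem 5. ∎

## VII. DISCUSSION

Corollary 4 and Theorem 5 identify the minimax exponent as (2). Smoothness of the whole value-iteration trajectory gives the same exponent as smoothness of its limit. When $F(2+4\kappa/d)>1$, no algorithm attains the Sobolev rate of [1, Cor. 3] with a constant controlled by $\sup_k\|T^k0\|_{\mathcal H}$ and the coefficients $C_m$. This remains so when $T$ maps every bounded function into the Sobolev space.

The same proofs give the rate for estimating $Q^*$ in $L^2$. This includes policy evaluation ($M=1$), where action 2 is simply omitted. In that case $U=U_0$ forces $\nu$ to be invariant, every $W_k$ is a $\gamma$-contraction in every $L^p$, and the regression rate holds. For $\gamma$ near one, the exponent therefore drops discontinuously as soon as the concentrability coefficient exceeds one.

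Several questions remain. We assumed uniform sampling and integer smoothness, and did not optimize constants or logarithms. The estimator of Corollary 4(b) is not efficient, and we do not know whether an efficient one exists under A1 alone. Finally, the lower bound concerns samples drawn in advance. Choosing them actively, as proposed in [1], defeats our construction, and we leave the exponent for that setting open.
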